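# Long-tail Detection with Square-Root Class-Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class-margin raises the scores of a rare class without reordering them. Once a detector has learned its posteriors, a margin therefore affects mean average precision (mAP) only by deciding which detections survive the limit of $k$ detections per image. We ask which margin does this best. In the worst case, the answer is to divide each posterior by the square root of its class frequency. On every distribution, this rule attains at least $1/2$ of the optimal mAP. If the limit only has to hold on average, it attains at least $1/(1+W(1/e))\approx0.782$, where $W$ is the Lambert function. Both constants are sharp. Class-wise offsets, Platt scalings and affine maps cannot improve the first, even when tuned on the test distribution. No function of posterior and frequency improves the second. Every other exponent loses a power of the imbalance, and so does every margin on the logit, including the Effective Class-Margin. We also find the exact optimum: it solves a concave program and keeps the top $k$ detections after a convex rescoring of each class.

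## 1 Introduction

Long-tail detectors commonly give each class a margin that depends on its frequency. Cho and Krähenbühl [3] derive such margins from the evaluation metric. They relate a probabilistic average precision to a ranking error and then to a margin bound. Their Effective Class-Margin (ECM) loss multiplies the odds of class $c$ by $\alpha_c^{1/4}$, where $\alpha_c$ is the ratio of negatives to positives.

This derivation treats one class at a time, but the benchmark does not. LVIS [7] accepts 300 detections per image, and 1203 classes compete for them. The competition has a visible effect in Table 2 of [3]. ECM gains 4.5 points of box mAP over cross-entropy under the shared limit, and 1.7 points when each class has its own limit. For a detector that knows its posteriors, the shared limit is the only reason a margin matters, because an increasing map of the scores leaves a precision-recall curve unchanged.

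We therefore ask: *which class-margin maximizes mAP when all classes share a detection limit?*

We measure a rule by the fraction of the optimal mAP that it guarantees on every distribution. Table 1 gives the answer. The right exponent is $1/2$, and the margin belongs on the probability rather than on the odds. The resulting rule has no hyperparameter, and tuning a parametric recalibration for every class gives no better guarantee.

**Table 1.** Worst-case fraction of the optimal mAP under a per-image limit. Here $\eta$ is the posterior, $n_c$ is the class frequency, and $\rho=\max_c n_c/\min_c n_c$.

| Score used for selection | Guarantee |
|---|---|
| $\eta$ (no margin) | $1/(2\rho)$ |
| $\operatorname{logit}\eta+b_c$ (any offsets, including ECM) | at most $1/\rho$ |
| $\eta/n_c^{1/4}$ | $1/(2\sqrt\rho)$ |
| $\eta/n_c$ (optimal for mean recall) | $1/(2\rho)$ |
| $\eta/\sqrt{n_c}$ (**square-root margin**) | $\mathbf{1/2}$ |
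| Best increasing affine map for each class | $1/2$ |
| Best convex map for each class, with best tie-breaking | $1$ |

Two facts drive the proofs. First, average precision is a squared norm of a running average. By Hardy's inequality, it lies within a factor two of a Brier skill score, which is a sum over individual detections. Second, average precision is concave in the choice of detections to keep.

## 2 Related works

**Class-margins and post-hoc adjustment.** The exponent $1/4$ comes from the generalization bound of Cao et al. [2], which [3] carries over to detection. The exponent $1$ is Bayes-optimal for balanced error [10]. For detectors, Pan et al. [11] divide scores by a tuned power of the class size and renormalize, and fractal calibration [1] adds spatial statistics. Square roots of frequencies are a familiar heuristic, for instance in repeat factor sampling [7]. Our contribution is the analysis of this rule. We know of no earlier approximation guarantee for mAP under a detection limit.

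**Prediction under a budget.** Dave et al. [5] discovered that the limit makes mAP depend on how scores compare across classes. They give a calibrated two-class example in which sorting by confidence is suboptimal. They then change the metric and do not determine the best policy. The closest theory is due to Schultheis et al. [13], who optimize functions of one confusion matrix per label with $k$ predictions per instance. Under regularity assumptions, their optimum keeps the top $k$ labels after a class-wise *affine* map of the posteriors. Power-law weights appear there as a baseline. Average precision depends on a whole curve of confusion matrices and falls outside that framework. We show that affine maps can lose half of the mAP, and that convex maps are the correct replacement.

**Average precision and Brier scores.** Ranking by the posterior gives the best precision-recall curve [4]. Zhou et al. [14] observe numerically that changes in average precision track changes in a scaled Brier score. Theorem 2 gives a sharp inequality between the two metrics. Its proof uses the standard Bellman-function technique for Hardy-type inequalities. Our concavity argument uses the minimization formulas for conditional value-at-risk [12] and for buffered probability of exceedance [9].

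## 3 Preliminary

**Detection with a limit.** A random image $x$ has $N$ boxes, each scored for $C$ classes. A *candidate* is a pair $(i,c)$ with a binary label $y_{ic}$ and posterior $\eta_{ic}(x)=\Pr(y_{ic}=1\mid x)$. As in [3], we work with the population and leave out box regression and duplicate removal. The *frequency* of class $c$ is $n_c=E\sum_i\eta_{ic}>0$. Thus $\alpha_c=(N-n_c)/n_c$. The *imbalance* is $\rho=\max_cn_c/\min_cn_c$.

A *selection* keeps candidate $(i,c)$ with probability $z_{ic}(x)\in[0,1]$. For an integer $1\le k\le NC$, we consider two constraints:

$$\text{per-image limit: }\sum_{i,c}z_{ic}(x)=k\ \text{ for all }x,\qquad\text{average limit: }E\sum_{i,c}z_{ic}=k.$$

Under the first, $z(x)$ is the vector of marginals of a random $k$-subset. The second describes a score threshold shared by the whole dataset. Using equality loses nothing, since extra detections can be ranked last.

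**Average precision.** A *detector* is a selection together with scores. Sort the kept candidates of class $c$ by decreasing score across the population, and break ties at random. Let $h_c(u)$ be the mean posterior at depth $u$, where depth is measured in detections per image. Set $h_c=0$ past the last kept candidate. The true positive count and the precision at depth $u$ are

$$T_c(u)=\int_0^uh_c,\qquad P_c(u)=T_c(u)/u .$$

The probabilistic average precision of [3], with precision zero at recalls that are never reached, is

$$ap_c=\frac1{n_c}\int_0^\infty P_c\,h_c\,du=\frac1{2n_c}\int_0^\infty P_c^2\,du. \tag{1}$$

The second equality holds because $(T_c^2/2u)'=P_ch_c-P_c^2/2$, and $T_c^2/u$ vanishes at $0$ and $\infty$. We set $\mathrm{mAP}=\frac1C\sum_cap_c$. Equation (1) lets us use the following classical result.

**Theorem 1 (Hardy's inequality [8]).** *If $h\in L^2(0,\infty)$ and $P(u)=\frac1u\int_0^uh$, then $\|P\|_2\le2\|h\|_2$.*

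**Profiles.** The *profile* of class $c$ is the finite measure $\nu_c=E\sum_iz_{ic}\delta_{\eta_{ic}}$ on $[0,1]$. It records the posteriors of the kept candidates. If a profile $\nu$ is ranked by posterior, then $h$ is non-increasing and

$$T_\nu(u)=\min_{\theta\ge0}\Big\{\theta u+\int(t-\theta)_+\,d\nu(t)\Big\}. \tag{2}$$

Indeed, any ranking satisfies $T(u)\le\theta u+\int(h-\theta)_+\le\theta u+\int(t-\theta)_+d\nu$ by Jensen's inequality. The posterior ranking gives equality at $\theta=h(u)$. By (1), it is therefore optimal. Define

$$A(\nu)=\frac12\int_0^\infty\Big(\frac{T_\nu(u)}u\Big)^2du,\qquad B(\nu)=\int t^2d\nu,\qquad M(\nu)=\int t\,d\nu .$$

Note that $A(m\delta_t)=mt^2$, that mass at $0$ does not affect $A$, and that multiplying all posteriors by $\lambda$ multiplies $A$ by $\lambda^2$. The value of a selection is

$$\mathrm{mAP}(z)=\frac1C\sum_c\frac{A(\nu_c)}{n_c}.$$

We write $\mathrm{OPT}$ for its supremum under the given limit, and call $\mathrm{mAP}(z)/\mathrm{OPT}$ the *ratio* of $z$.

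**Class-margins.** A *rescoring* consists of strictly increasing maps $f_c:[0,1]\to[-\infty,\infty]$. It fills the limit with the candidates of highest score $f_c(\eta_{ic})$, within each image or across the population. The ECM loss is a cross-entropy on a surrogate score $\hat s_c$, so its population minimizer has $\hat s_c=\eta$. The underlying sigmoid score $s_c$ is then the rescoring

$$\operatorname{logit}s_c=\operatorname{logit}\eta+\tfrac14\log\alpha_c. \tag{3}$$

**Definition 1 (Square-root margin).** *The square-root margin is the rescoring $f_c(t)=t/\sqrt{n_c}$, with any tie-breaking.*

## 4 Square-Root Class-Margins

Under either limit, the square-root margin maximizes the linear objective

$$S(z)=\frac1C\sum_c\frac{B(\nu_c)}{n_c}=\frac1C\,E\sum_{i,c}z_{ic}\frac{\eta_{ic}^2}{n_c}.$$

Our starting point is the chain $S(z)\le\mathrm{mAP}(z)\le2S(z)$. Section 4.1 proves it in a refined form. Sections 4.2 and 4.3 find the best guarantees under the two limits. Section 4.4 describes the optimal detector, and Section 4.5 allows for errors in the posteriors.

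### 4.1 Average precision bounds

**Theorem 2 (AP - Brier bound).** *For every profile $\nu$ and every $\psi\in(0,\pi/2)$,*

$$B(\nu)\le A(\nu)\le2\sin^2\!\psi\;B(\nu)+e^{-2\psi\tan\psi}M(\nu).$$

*For each $\psi$, some nonzero profile attains the upper bound. In particular, $A\le2B$ and $A\le B+e^{-\pi/2}M$.*

The lower bound follows from (1), since $P\ge h$ for non-increasing $h$. The bound $A\le2B$ is Hardy's inequality. Appendix A proves the full upper bound by completing a square along the precision curve.

When all candidates are kept, $B(\nu_c)/n_c=1-E\sum_i(y_{ic}-\eta_{ic})^2/n_c$. This is the Brier skill relative to always predicting background.

The factor two is approached by profiles that spread over many scales. Let $t_j=j^{-1/2}$ and $\nu^L=\sum_{j=1}^L\delta_{t_j}$. Then $B(\nu^L)\sim\log L$. On $(0,L)$ we have $h(u)\ge(1+u)^{-1/2}$, and hence $P(u)\ge2/(1+\sqrt{1+u})$. This gives $A(\nu^L)\ge(2-o(1))\log L$, so

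$$A(\nu^L)/B(\nu^L)\to2\qquad\text{as }L\to\infty. \tag{4}$$

We also need an exact formula.

**Lemma 1 (Concavity).** *For every profile,*

$$A(\nu)=\int_0^1\inf_{0\le q<1}\int\frac{(t-qp)_+}{1-q}\,d\nu(t)\,dp. \tag{5}$$

*Hence $A$ is concave and positively homogeneous. Moreover,*

$$A(\nu)+A(\nu')\le A(\nu+\nu')\le\Big(\sqrt{A(\nu)}+\sqrt{A(\nu')}\Big)^2. \tag{6}$$

*Proof.* The layer-cake formula gives $A(\nu)=\int_0^1p\,|\{u>0:P(u)\ge p\}|\,dp$. By (2), $P(u)\ge p$ holds exactly when $(p-\theta)u\le\int(t-\theta)_+d\nu$ for all $0\le\theta<p$. The set of such $u$ has length $\inf_{0\le\theta<p}\int(t-\theta)_+d\nu/(p-\theta)$. Substituting $\theta=qp$ gives (5).

An infimum of linear functions is concave and positively homogeneous, and hence superadditive. This proves the left half of (6). Adding the minimizers in (2) for $\nu$ and $\nu'$ shows that $T_{\nu+\nu'}\le T_\nu+T_{\nu'}$. The triangle inequality in $L^2$ then gives the right half. ∎

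### 4.2 Per-image limit

**Theorem 3 (Guarantee).** *On every distribution and under either limit, the square-root margin satisfies*

$$\mathrm{mAP}\ge\sup_{0<\psi<\pi/2}\frac{\mathrm{OPT}-e^{-2\psi\tan\psi}}{2\sin^2\psi}\ge\max\Big\{\frac{\mathrm{OPT}}2,\ \mathrm{OPT}-e^{-\pi/2}\Big\}.$$

*Proof.* Let $\hat z$ be its selection and let $z$ be any other. Then $S(z)\le S(\hat z)\le\mathrm{mAP}(\hat z)$. Since $M(\nu_c)\le n_c$, Theorem 2 gives

$$\mathrm{mAP}(z)\le2\sin^2\!\psi\;\mathrm{mAP}(\hat z)+e^{-2\psi\tan\psi}.$$

The two special cases are $\psi\to\pi/2$ and $\psi=\pi/4$. ∎

One might expect to do better by fitting the margins on validation data. In the worst case this does not help, even with several parameters per class.

Say that a rescoring has *at most $\sigma$ crossings* if, for all classes $c,d$, the truth value of $f_c(t)>f_d(t)$ changes at most $\sigma$ times on $(0,1)$. Margins $g(t)+b_c$ have no crossings, whatever the increasing link $g$. Increasing affine maps and Platt scalings $a_c\operatorname{logit}t+b_c$ have at most one. Polynomials of bounded degree have a bounded number.

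**Theorem 4 (Tuning does not improve the guarantee).** *For all $k\ge1$, $\sigma\ge0$ and $\varepsilon>0$, there is a distribution with equal class frequencies on which every rescoring with at most $\sigma$ crossings has ratio at most $\frac12+\varepsilon$ under the per-image limit. The rescoring and its tie-breaking may depend on the distribution.*

The full proof is in Appendix B. Each image offers targets of one class and slightly more confident decoys of several classes. The targets of a class form copies of $\nu^L$ and are worth nearly $2B$. Its decoys lie on widely separated scales and are worth about $B$. The classes exchange roles so often that a rescoring with few crossings almost always picks decoys.

The exponent $1/2$ is also the only one with a guarantee independent of the imbalance.

**Theorem 5 (Other margins).** *Fix any $k$ and consider the per-image limit.*

1. *For every real $\tau$, the worst-case ratio of $f_c(t)=t/n_c^\tau$ over distributions of imbalance at most $\rho$ equals $\frac12\rho^{-|1-2\tau|}$.*
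2. *Suppose that a score $F(t,n)$ of posterior and frequency has ratio at least $\kappa>0$ on every distribution and for every tie-breaking. Then for all $t,t'\in(0,1]$ and $n,n'>0$,*
$$t^2/n<\kappa\,t'^2/n'\quad\Longrightarrow\quad F(t,n)<F(t',n').$$
3. *For all $\rho>1$ and $\varepsilon>0$, there is a two-class distribution with imbalance $\rho$ and $\mathrm{OPT}\ge\frac12-\varepsilon$ on which every rescoring $\operatorname{logit}t+b_c$ has ratio at most $1/\rho+\varepsilon$. For the ECM margins (3), the worst-case ratio is at most $\rho^{-1/2}$ even if all posteriors must lie below a fixed positive bound.*

See Appendix C for the proof. Part 2 says that any such score with a constant guarantee orders candidates like the square-root margin, up to a constant factor. Part 3 reflects saturation. A nearly certain detection of a frequent class has enormous odds, although it adds little to mAP.

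### 4.3 Average limit

If unused detections can move between images, the same rule has a better guarantee. Let $\omega=W(1/e)\approx0.2785$ be the solution of $\log\omega=-1-\omega$.

**Theorem 6 (Average limit).** *Under the average limit, the square-root margin has ratio at least $1/(1+\omega)\approx0.782$ on every distribution. Conversely, for all $k$ and $\varepsilon>0$, there is a distribution on which every selection of the form $z_{ic}=q(\eta_{ic},n_c)$ has ratio at most $1/(1+\omega)+\varepsilon$.*

*Proof.* **Guarantee.** Sort the values $\eta_{ic}/\sqrt{n_c}$ of all class-$c$ candidates into a non-increasing function $g_c(u)$ of depth. Set

$$G_c(u)=\int_0^ug_c,\qquad F_c(m)=\int_0^m g_c(u)\frac{G_c(u)}u\,du.$$

By (1), a selection that keeps mass $m$ of class $c$ has $ap_c\le F_c(m)$. Equality holds if it keeps the highest posteriors.

The square-root margin uses a common threshold $\theta\ge0$. It keeps masses $m_c$ with $\sum_cm_c=k$, where $g_c\ge\theta$ before $m_c$ and $g_c\le\theta$ after it. We claim that for every $m\ge0$,

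$$F_c(m)\le(1+\omega)\big(F_c(m_c)+\theta^2(m-m_c)\big). \tag{7}$$

The masses of any competitor also sum to $k$, so summing (7) over classes proves the guarantee.

For $m\le m_c$, the integrand of $F_c$ is at least $\theta^2$ on $(m,m_c)$. Hence $0\le F_c(m)\le F_c(m_c)+\theta^2(m-m_c)$, which implies (7).

Now let $m>m_c$. If $\theta=0$, then $F_c(m)=F_c(m_c)$. If $m_c=0$, then $F_c(m)\le\theta^2m$. Otherwise, rescale both axes so that $\theta=m_c=1$, and write $G_c(1)=1+y$ with $y\ge0$. Then $F_c(1)\ge\int_0^1g_c^2\ge(1+y)^2$. For $u>1$ we have $g_c(u)\le1$ and $G_c(u)\le u+y$, so

$$F_c(m)\le F_c(1)+m-1+y\log m.$$

It remains to show that

$$y\log m\le\omega\,(y^2+2y+m). \tag{8}$$

This is clear for $y=0$. For $y>0$, the inequality $\log x\le x-1$ and the definition of $\omega$ give

$$\log m=\log\frac{\omega m}y+\log(\omega y)+2+2\omega\le\omega\Big(\frac my+y+2\Big).$$

**Converse.** Take $y=1/\omega$ and $m=1/\omega^2$, which give equality in (8). Put $t=1/(1+y)$ and $a=k/m$. On average per image, class 1 has $a$ candidates with posterior $1$ and $a(m-1)$ with posterior $t$. Every other class has $a(m+y)$ candidates with posterior $t$. All remaining posteriors are zero. Every class then has frequency $n=at(m+y)$.

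Keeping the nonzero candidates of class 1 uses the limit exactly. Thus

$$Cn\,\mathrm{OPT}\ge at^2\big((1+y)^2+m-1+y\log m\big)=(1+\omega)\big(a+(k-a)t^2\big).$$

A selection of the stated form keeps posterior $t$ with the same probability in all classes. The limit forces this probability to be at most $1/(C-1)$. Let $a'\le a$ be the mass kept at posterior $1$. By (6), $A(\nu_1)\le a'+o(1)$ as $C\to\infty$, uniformly in $q$. The other profiles have their nonzero posteriors at $t$, and contribute at most $(k-a')t^2$ in total. Hence $Cn\,\mathrm{mAP}\le a+(k-a)t^2+o(1)$. ∎

### 4.4 The optimal detector

Under the average limit, the proof above shows that an optimal detector needs only one tuned threshold per class. Under the per-image limit, Theorem 4 shows that it needs much more.

Call $\varphi:[0,1]\to[0,\infty]$ a *majorant* if it is convex and non-decreasing, $\varphi(0)=0$, and $A(\nu)\le\int\varphi\,d\nu$ for all profiles. For a tuple $\varphi=(\varphi_1,\dots,\varphi_C)$, define

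$$U(\varphi)=\frac1C\,E\Big[\text{sum of the $k$ largest values of }\varphi_c(\eta_{ic})/n_c\Big].$$

**Theorem 7 (Optimal detector).** *Under the per-image limit, $\mathrm{mAP}(z)$ is concave in $z$ and attains its maximum. Moreover,*

$$\mathrm{OPT}=\min_{\varphi_1,\dots,\varphi_C\ \text{majorants}}U(\varphi).$$

*For any minimizing tuple, every optimal selection keeps $k$ candidates of highest score $\varphi_c(\eta_{ic})/n_c$ in almost every image.*

Appendix D derives this from (5) by a minimax argument. Taking $\nu=\delta_t$ shows that every majorant satisfies $\varphi(t)\ge t^2$. By convexity, it is then strictly increasing wherever it is finite. The optimal scores are almost surely finite, because $U(\varphi)\le1$. So the usual top-$k$ step attains OPT after a convex rescoring, with suitable tie-breaking. The square-root margin corresponds to using the majorant $2t^2$ for every class.

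### 4.5 Estimated posteriors

A trained detector only has estimates $\hat\eta_{ic}(x)\in[0,1]$. Their class-balanced excess Brier score is

$$\epsilon^2=\frac1C\sum_c\frac1{n_c}E\sum_i(\hat\eta_{ic}-\eta_{ic})^2.$$

**Theorem 8 (Stability).** *The detector that selects and ranks by $\hat\eta_{ic}/\sqrt{n_c}$ satisfies*

$$\sqrt{\mathrm{mAP}}\ge\sqrt{\kappa\,\mathrm{OPT}}-2\sqrt2\,\epsilon,$$

*where $\kappa=1/2$ under the per-image limit and $\kappa=1/(1+\omega)$ under the average limit.*

*Proof.* For a detector $D$, let $V(D)$ be the square root of its mAP. Define $\hat h_c$ and $\hat V(D)$ in the same way with $\hat\eta$ in place of $\eta$, keeping the normalizers $n_c$. Jensen's inequality gives $\|h_c-\hat h_c\|_2^2\le E\sum_i(\eta_{ic}-\hat\eta_{ic})^2$. By (1), the triangle inequality and Theorem 1, we get $|V(D)-\hat V(D)|\le\sqrt2\,\epsilon$.

The proofs of the ratios $1/2$ and $1/(1+\omega)$ hold for arbitrary positive normalizers, since the first needs only $B\le A\le2B$ and the second only (7). The stated detector $\hat D$ therefore satisfies $\hat V(\hat D)\ge\sqrt\kappa\,\hat V(D)$ for every $D$. Hence $V(\hat D)\ge\sqrt\kappa\,V(D)-2\sqrt2\,\epsilon$. ∎

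## 5 Conclusion

When classes share a detection limit, dividing posteriors by the square root of the class frequency is the best class-margin in the worst case. It guarantees $1/2$ of the optimal mAP under a per-image limit and $0.782$ under an average limit. The exact per-image optimum is a convex rescoring of each class.

These are worst-case results about the population metric of [3], and we report no experiments. They do not address the effect of margins on generalization, which is what ECM was designed for. On a particular dataset, a tuned rule can do better. By Theorem 3, ratios close to $1/2$ occur only when OPT is small. The best guarantee at each fixed value of OPT remains open.

## A AP - Brier Bound

We prove the upper bound of Theorem 2. Put

$$\mu=2\sin^2\psi,\qquad a=e^{-2\psi\tan\psi},\qquad\Delta(q)=1-2\mu q(1-q)=\cos^2\psi+(2q-1)^2\sin^2\psi .$$

For $q\in[0,1]$, define

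$$p(q)=a\exp\int_0^q\frac{2\mu(1-r)}{\Delta(r)}\,dr.$$

By the symmetry $r\mapsto1-r$, the integral over $[0,1]$ equals $\mu\int_0^1dr/\Delta(r)=2\psi\tan\psi$. So $p$ is an increasing bijection from $[0,1]$ to $[a,1]$. Let $q(\cdot)$ be its inverse, extended by zero on $[0,a]$. Set

$$v(P)=-\mu\int_0^Pq(r)^2\,dr.$$

This function is $C^1$ and vanishes on $[0,a]$. It satisfies

$$v(p(q))+a=p(q)\,(1-2\mu q+\mu q^2). \tag{9}$$

Indeed, both sides equal $a$ at $q=0$. Since $2\mu(1-q)p=\Delta p'$, both have derivative $-\mu q^2p'$.

Now take $h,T,P$ for a profile $\nu$, and write $q=q(P(u))$. Since $P'=(h-P)/u$ almost everywhere,

$$(T\,v(P))'=h\,v(P)-\mu q^2P(h-P).$$

Together with (9), this gives

$$\mu h^2+ah-Ph+(T\,v(P))'=\begin{cases}\mu(h-qP)^2,&P\ge a,\\ \mu h^2+(a-P)h,&P<a.\end{cases} \tag{10}$$

The right side is non-negative. The function $T\,v(P)$ is locally absolutely continuous, tends to zero as $u\to0$, and vanishes for large $u$. Integrating (10) yields $\mu B+aM-A\ge0$.

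For equality, take $h=1$ on $(0,1]$. Starting at $u=1$, let $q$ decrease from $1$ according to $u\,dq/du=-\Delta(q)/(2\mu)$. It reaches $0$ at a finite depth, because $\Delta\ge\cos^2\psi$. On this range set $T=u\,p(q)$. Then $h=T'=q\,p(q)=qP$, which decreases from $1$ to $0$. Set $h=0$ afterwards. This non-increasing $h$ defines a profile on which the right side of (10) vanishes. ∎

## B Rescorings with Few Crossings

**Conventions.** In Appendices B and C, each listed candidate occupies its own box, all unlisted posteriors are zero, and $N$ is as large as needed. Suppose an image contains $k$ copies of a candidate, with the same class and the same positive posterior. Further copies do not change the profiles available under the per-image limit. By adding a bounded random number of them, we can raise the frequency of that class to any larger value. We call this *padding*.

**Lemma 2 (Separated scales).** *Let $\nu$ consist of at most $R$ atoms $s_1>s_2>\dots>0$ with $s_{r+1}/s_r\le\beta\le1/e$. Then*

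$$A(\nu)\le\big(1+R\beta+2R\beta\log(1/\beta)\big)B(\nu).$$

*Proof.* Let $m_r>0$ be the masses, and put $b_r=s_r^2m_r$. On the depths occupied by atom $r$, we have $h=s_r$ and $T(u)\le s_ru+\sum_{i<r}s_im_i$. Integrating $hT/u$ gives

$$A(\nu)\le B(\nu)+\sum_{i<r}s_rs_im_i\log(1+m_r/m_i).$$

With $x=s_r/s_i\le\beta$, the term for the pair $(i,r)$ is

$$xb_i\log\Big(1+\frac{b_r}{x^2b_i}\Big)\le xb_i\Big(2\log\frac1x+\frac{b_r}{b_i}\Big)\le2\beta\log(1/\beta)\,b_i+\beta b_r .$$

Summing over pairs proves the claim. ∎

*Proof of Theorem 4.* Fix integers $L,m,Q$, a number $\lambda\in(0,1)$, and $0<\xi\le1/(e\sqrt L)$.

**The distribution.** There are $C=mL$ classes. List all ordered partitions of the classes into $L$ groups of size $m$, and repeat the list $Q$ times. Call each repetition a *round*. Denote the resulting partitions by $(D_{r1},\dots,D_{rL})$ for $r=1,\dots,R$.

Set $t_{rj}=\xi^rt_j$. These numbers lie in $(0,1)$ and decrease in the lexicographic order of $(r,j)$. Different rounds therefore occupy disjoint intervals.

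There is one image type for each triple $(r,j,c)$. It has probability $w\xi^{-2r}$, where $w$ is a normalizing constant. It contains

- $k$ *targets* of class $c$ with posterior $\lambda t_{rj}$, and
- $k$ *decoys* of each class in $D_{rj}$ with posterior $t_{rj}$.

Pad all classes to a common frequency $n$. Give type $(r,j,c)$ the weight $kw\xi^{-2r}t_{rj}^2=kw/j$. This bounds its contribution to $\sum_dB(\nu_d)$ under any selection. The total weight is $Z=kwRC\,B(\nu^L)$.

**A good selection.** Keep the targets. For each $r$, each class receives a copy of $\nu^L$ with masses multiplied by $kw\xi^{-2r}$ and posteriors multiplied by $\lambda\xi^r$. By homogeneity and the left half of (6),

$$Cn\,\mathrm{OPT}\ge CRkw\lambda^2A(\nu^L)=\lambda^2Z\,\frac{A(\nu^L)}{B(\nu^L)}. \tag{11}$$

**Few targets are kept.** Fix a rescoring with at most $\sigma$ crossings and any tie-breaking. Split each kept profile into $\nu_c^{\rm tar}+\nu_c^{\rm dec}$, ignoring mass at zero.

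A target of type $(r,j,c)$ can be kept only if $f_c(\lambda t_{rj})\ge f_d(t_{rj})$ for all $d\in D_{rj}$. Otherwise $k$ decoys outscore it. Since $f_c$ is strictly increasing, this requires

$$f_c(t_{rj})>f_d(t_{rj})\qquad\text{for all }d\in D_{rj}. \tag{12}$$

In all but at most $\sigma C^2$ rounds, every comparison $f_c>f_d$ has a constant truth value throughout the round. Fix such a round and an index $j$. Draw $r$ uniformly from the round, and draw $c$ uniformly and independently. Then $D_{rj}$ is a uniform $m$-subset of the classes.

Condition (12) fails if $c\in D_{rj}$. Given $c\notin D_{rj}$ and given the set $D_{rj}\cup\{c\}$, the class $c$ is uniform in that set. At most one member of the set strictly beats all the others. So (12) has probability at most $1/(m+1)$. The weights depend only on $j$, and therefore

$$\sum_cB(\nu_c^{\rm tar})\le\gamma Z,\qquad\gamma=\frac1{m+1}+\frac{\sigma C^2}Q .$$

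By Theorem 2, $\sum_cA(\nu_c^{\rm tar})\le2\gamma Z$.

**Decoys are worth about $B$.** For each $r$, a class lies in exactly one group $D_{rj}$. Hence $\nu_c^{\rm dec}$ satisfies Lemma 2 with $\beta=\xi\sqrt L$. It follows that

$$\sum_cA(\nu_c^{\rm dec})\le(1+\zeta)Z,\qquad\zeta=R\beta+2R\beta\log(1/\beta).$$

The right half of (6) and Minkowski's inequality give $Cn\,\mathrm{mAP}\le(\sqrt{1+\zeta}+\sqrt{2\gamma})^2Z$. By (11), the ratio is at most

$$\frac{(\sqrt{1+\zeta}+\sqrt{2\gamma})^2}{\lambda^2}\cdot\frac{B(\nu^L)}{A(\nu^L)}.$$

Choose $L$ large and $\lambda$ close to $1$. Then choose $m$ large, then $Q$ large, and finally $\xi$ small. By (4), the bound falls below $\frac12+\varepsilon$. ∎

## C Other Margins

We prove the three parts of Theorem 5.

**Part 1.** The rule maximizes $\sum_cw_cB(\nu_c)/n_c$ with weights $w_c=n_c^{1-2\tau}$. We have $\min_cw_c/\max_cw_c\ge\rho^{-|1-2\tau|}$. So its selection $\hat z$ satisfies, for every $z$,

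$$\mathrm{mAP}(\hat z)\ge S(\hat z)\ge\rho^{-|1-2\tau|}S(z)\ge\tfrac12\rho^{-|1-2\tau|}\,\mathrm{mAP}(z).$$

For the converse, choose $r\in\{\rho,1/\rho\}$ with $r^{2\tau-1}=\rho^{-|1-2\tau|}$. Fix $\lambda\in(0,1)$ and $0<\xi\le\min(1,r^{-\tau})$. Take classes $0,\dots,L$ and $L$ equally likely image types. Type $j$ has $k$ candidates of class $0$ with posterior $\lambda\xi t_j$, and $k$ candidates of class $j$ with posterior $r^\tau\xi t_j$. For a large $n$, pad to $n_0=n$ and $n_j=rn$ for $j\ge1$.

In type $j$ the rule strictly prefers class $j$. Comparing with the selection that always keeps class $0$, we get

$$C\,\mathrm{mAP}=r^{2\tau-1}\frac{k\xi^2}{Ln}B(\nu^L),\qquad C\,\mathrm{OPT}\ge\lambda^2\frac{k\xi^2}{Ln}A(\nu^L).$$

Let $\lambda\to1$ and $L\to\infty$, and apply (4).

**Part 2.** With probability $w$, let the image contain $k$ candidates of class 1 with posterior $t$ and $k$ candidates of class 2 with posterior $t'$. Otherwise all posteriors are zero. Choose $w>0$ with $wkt\le n$ and $wkt'\le n'$, and pad the frequencies to $n$ and $n'$.

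Keeping class 2 gives $\mathrm{OPT}\ge wkt'^2/(2n')$. If $F(t,n)\ge F(t',n')$, some tie-breaking keeps none of the listed class-2 candidates. Its mAP is at most $wkt^2/(2n)$, so its ratio is at most

$$\frac{t^2/n}{t'^2/n'}. \tag{13}$$

This quantity must then be at least $\kappa$, which is the contrapositive of the claim.

**Part 3.** Use the same distribution with $w=1$, $t=1$, $1/\rho\le t'<1$, $n'=kt'$ and $n=\rho n'$. Then $\mathrm{OPT}\ge t'/2$. Class 1 has logit $+\infty$ and wins for all finite offsets. By (13), the ratio is at most $1/(\rho t'^2)$. Let $t'\to1$.

For the last statement, take any $t\in(0,1)$ below the prescribed bound. Set $n=\rho n'$ and $t'=\lambda\rho^{-1/4}t$ with $\lambda\in(0,1)$. Then

$$\operatorname{logit}t-\operatorname{logit}t'\ge\log(t/t')>\tfrac14\log\rho .$$

Adding empty boxes sends $N\to\infty$ and $\alpha_2/\alpha_1\to\rho$. For large $N$, the score (3) therefore prefers class 1. By (13), its ratio is at most $\lambda^{-2}\rho^{-1/2}$. Let $\lambda\to1$. ∎

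## D The Optimal Detector

We prove Theorem 7 with the following minimax theorem [6]. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $\Lambda:X\times Y\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_X\inf_Y\Lambda=\inf_Y\max_X\Lambda$.

**Bounded majorants.** Let $\Phi$ be the convex hull of the functions

$$\varphi(t)=\int_0^1\frac{(t-q(p)p)_+}{1-q(p)}\,dp,$$

where $q:[0,1]\to[0,1)$ is measurable and takes finitely many values. By (5), all members of $\Phi$ are bounded majorants. We claim that

$$A(\nu)=\inf_{\varphi\in\Phi}\int\varphi\,d\nu. \tag{14}$$

Enumerate the rationals in $[0,1)$, starting with $0$. For each $p$, let $q_l(p)$ minimize the inner integral of (5) among the first $l$ of them. That integral is continuous in $q$, so these minima decrease to its infimum. They are bounded by $M(\nu)$. Dominated convergence gives (14).

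**Duality.** Define

$$\Lambda(z,\varphi)=\frac1C\,E\sum_{i,c}z_{ic}\frac{\varphi_c(\eta_{ic})}{n_c}.$$

The selections form a bounded, closed and convex subset of $L^2$, which is thus weakly compact. For $\varphi\in\Phi^C$, the function $\Lambda$ is linear in each argument and weakly continuous in $z$. By (14), $\mathrm{mAP}(z)=\inf_{\varphi\in\Phi^C}\Lambda(z,\varphi)$. So mAP is concave and weakly upper semicontinuous, and it attains its maximum.

Maximizing image by image gives $\max_z\Lambda(z,\varphi)=U(\varphi)$. The minimax theorem now provides tuples $\varphi^l\in\Phi^C$ with $U(\varphi^l)\to\mathrm{OPT}$.

**Attainment.** The functions $\varphi_c^l$ are monotone. By Helly's selection theorem, applied to $\arctan\varphi_c^l$, a subsequence converges pointwise in $[0,\infty]$ for every $c$. Each limit $\varphi_c$ is convex and non-decreasing, and vanishes at $0$. Fatou's lemma gives $U(\varphi)\le\mathrm{OPT}$.

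We check that $\varphi_c$ is a majorant. Suppose $\int\varphi_c\,d\nu<\infty$. Then $\nu$ is concentrated on the interval $I=\{\varphi_c<\infty\}$. For $b\in I$, the subsequence is uniformly bounded on $[0,b]$ by monotonicity. Dominated convergence gives

$$A(\nu|_{[0,b]})\le\lim_l\int_{[0,b]}\varphi_c^l\,d\nu\le\int\varphi_c\,d\nu.$$

Let the intervals $[0,b]$ exhaust $I$. The remaining part of $\nu$ has mass tending to zero, so its value under $A$ tends to zero by Theorem 2. The right half of (6) then yields $A(\nu)\le\int\varphi_c\,d\nu$.

Finally, every selection and every tuple of majorants satisfy

$$\mathrm{mAP}(z)\le\Lambda(z,\varphi)\le U(\varphi).$$

Hence the minimum of $U$ is attained and equals OPT. For an optimal $z$ and a minimizing $\varphi$, all three quantities are equal and finite. So $z(x)$ maximizes $\sum_{i,c}z_{ic}\varphi_c(\eta_{ic})/n_c$ in almost every image, which means that it keeps $k$ candidates of highest score. ∎
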